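\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}

\title{Sharp $L^\infty$ error estimates for super-resolution de-noising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the two standard total variation methods for recovering $J$ complex spikes on the torus from noisy Fourier samples of frequency at most $M$. We show that the known $L^\infty$ bound for the smoothed error loses a power of $M$. For the usual smoothing kernels, we improve it by the factor $J^{1/4}M^{-1/2}$ at the customary separation $2/M$, and by the factor $M^{-1/2}$ at separation $2.5/M$. The second estimate has the optimal order for every kernel, and it is false at separation $2/M$. More generally, we prove an estimate for noise measured in $L^p$. For $p\geq2$ it holds at separation $(p+1/p)/M$, and it fails at separation $p/M$ when $2p$ is an integer. No condition is placed on the amplitudes or on the signal-to-noise ratio.
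\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview and Contributions}

In super-resolution one seeks the fine structure of an object from its low frequencies. In the model of Cand\`es and Fernandez-Granda \cite{CF14}, the object is a sum of separated point masses, and it is reconstructed by minimizing total variation. When the data are noisy, the reconstruction error is measured after convolution with a kernel of the desired resolution. This smoothed error was bounded in $L^1$ in \cite{CF13}, and in $L^\infty$ by Li \cite{Li17}.

Both proofs compare the total mass of the reconstruction with that of the original measure. Such a comparison cannot rule out that the errors caused by all of the spikes collect at one place. We prove weighted estimates that limit this accumulation. They give a polynomial improvement of Li's bound for both methods under his hypotheses, and the optimal bound under a slightly larger separation. They also reveal a threshold: the range of $p$ for which the methods are stable in $L^p$ is determined by the separation, and we locate its endpoint with an error that tends to zero as the separation grows.

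\subsection{Background}

Let $\T=\R/\Z$ and $e(z)=e^{2\pi iz}$. For a complex measure $\mu$ on $\T$, we write $\|\mu\|$ for its total variation norm and $P_M\mu(x)=\sum_{|m|\leq M}\widehat\mu(m)e(mx)$. Given $2\leq\kappa\leq M$, we call a nonzero discrete measure \emph{$\kappa$-separated} if its atoms are at mutual distance at least $\kappa/M$. From the data $P_M(\mu_0+\eta)$, where $\eta$ is noise, one estimates $\mu_0$ by solving one of the problems
\begin{gather}
\label{SR1}\tag{SR$_\delta$}
\min_\mu\ \|\mu\|\quad\text{subject to}\quad\|P_M(\mu-\mu_0-\eta)\|_{L^2}\leq\delta,\\
\label{SR2}\tag{SR$_\tau$}
\min_\mu\ \tfrac12\|P_M(\mu-\mu_0-\eta)\|_{L^2}^2+\tau\|\mu\|.
\end{gather}
If $\|P_M\eta\|_{L^2}\leq\epsilon=\delta=\tau$, then the solutions of both satisfy
\begin{equation}\label{approx}
\|\mu\|\leq\|\mu_0\|+2\epsilon,\qquad\|P_M(\mu-\mu_0)\|_{L^2}\leq2\epsilon.
\end{equation}
By a \emph{kernel} we mean a twice differentiable $K\colon\T\to\C$ with $K''$ bounded. Li \cite[Theorem 1.1]{Li17} showed that if $M\geq128$ and $\mu_0$ is $2$-separated, then \eqref{approx} implies
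\begin{equation}\label{Li}
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C\epsilon\big(\|K\|_{L^\infty}+M^{-1}\|K'\|_{L^\infty}+M^{-2}\|K''\|_{L^\infty}\big).
\end{equation}

\subsection{Results}

We measure the local size of a kernel by
\[
K^\sharp(x)=\sup_{|t-x|<1/M}\big(|K(t)|+M^{-1}|K'(t)|+M^{-2}|K''(t)|\big).
\]
The right side of \eqref{Li} is comparable to $\epsilon\|K^\sharp\|_{L^\infty}$. To treat the two problems together, we define the \emph{defect} of a measure by
\[
D(\mu)=\|\mu\|-\min\{\|\mu'\|\colon P_M\mu'=P_M\mu\}.
\]
Every solution of \eqref{SR1} or \eqref{SR2} has defect zero, whatever the data and the parameter. Let $p'$ be the exponent conjugate to $p$, and put
\[
\kappa(p)=\begin{cases}2,&1\leq p\leq4/3,\\ 5/2,&4/3<p\leq2,\\ p+1/p,&2<p<\infty.\end{cases}
\]

\begin{theorem}\label{thm1}
For $1\leq p<\infty$ there is a constant $C_p$ with the following property. If $\mu_0$ is $\kappa(p)$-separated, then for every measure $\mu$ and every kernel $K$,
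\begin{equation}\label{main}
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C_p\Big(\|K^\sharp\|_{L^{p'}}\|P_M(\mu-\mu_0)\|_{L^p}+\|K^\sharp\|_{L^\infty}D(\mu)\Big).
\end{equation}
\end{theorem}

In the noise model of \cite{CF13,Li17} we obtain the following.

\begin{theorem}\label{thm2}
There is an absolute constant $C$ with the following property. Let $\|P_M\eta\|_{L^2}\leq\epsilon=\delta=\tau$, let $\mu$ solve \eqref{SR1} or \eqref{SR2}, and let $K$ be a kernel.
\begin{enumerate}[(a)]
\item If $\mu_0$ is $2$-separated and has $J$ atoms, then
\[
\|K*(\mu-\mu_0)\|_{L^\infty}\leq C\epsilon\big(\|K^\sharp\|_{L^2}+(J/M)^{1/4}\|K^\sharp\|_{L^4}\big).
\]
\item If $\mu_0$ is $\frac52$-separated, then $\|K*(\mu-\mu_0)\|_{L^\infty}\leq C\epsilon\|K^\sharp\|_{L^2}$.
\end{enumerate}
\end{theorem}

The next result shows that the bound in (b) is optimal, and that $\kappa(p)$ is nearly so.

\begin{theorem}\label{thm3}
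Let $\kappa\geq2$ and $\epsilon=\delta=\tau>0$.
\begin{enumerate}[(a)]
\item There is $c_\kappa>0$ such that for every $M\geq\kappa$ and every kernel $K$, one can find a $\kappa$-separated $\mu_0$, noise with $\|P_M\eta\|_{L^2}\leq\epsilon$, and a common solution $\mu$ of \eqref{SR1} and \eqref{SR2} with
\[
\|K*(\mu-\mu_0)\|_{L^\infty}\geq c_\kappa\epsilon\|K^\sharp\|_{L^2}.
\]
\item Let $2\kappa\in\Z$ and $\kappa\leq p\leq\infty$. For every $C>0$ one can find an arbitrarily large $M$, a kernel $K$, a $\kappa$-separated $\mu_0$, noise with $\|P_M\eta\|_{L^2}\leq\epsilon$, and a solution $\mu$ of \eqref{SR2} with
\[
\|P_M(\mu-\mu_0)\|_{L^\infty}\leq\epsilon\quad\text{and}\quad\|K*(\mu-\mu_0)\|_{L^\infty}>C\epsilon\|K^\sharp\|_{L^{p'}}.
\]
\end{enumerate}
\end{theorem}

Thus, for $p=2,\frac52,3,\dots$, the critical separation constant for \eqref{main} lies between $p$ and $p+1/p$, and no constant suffices for $p=\infty$. We do not determine the critical constant exactly, and we do not claim that the exponent $1/4$ in Theorem \ref{thm2}(a) is the best possible.

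\begin{remark}\label{rem1}
Let $N\geq M$, and suppose that $|K^{(l)}(x)|\leq CN^l(1+N|x|)^{-1}$ for $|x|\leq\frac12$ and $l=0,1,2$. This covers the Dirichlet and Fej\'er kernels of degree $N$, normalized to have height one, and smooth bumps of width $1/N$. Then $K^\sharp(x)\leq C'(N/M)^2(1+M|x|)^{-1}$. Up to constants, the bounds for the smoothed error are
\[
\underbrace{\Big(\frac NM\Big)^2\epsilon}_{\text{estimate \eqref{Li}}},\qquad
\underbrace{\Big(\frac NM\Big)^2\frac{J^{1/4}\epsilon}{\sqrt M}}_{\text{Theorem \ref{thm2}(a)}},\qquad
\underbrace{\Big(\frac NM\Big)^2\frac{\epsilon}{\sqrt M}}_{\text{Theorem \ref{thm2}(b)}}.
\]
Since $J\leq M/2$, the gain in (a) is always at least $M^{-1/4}$. For Gaussian white noise with $\mathbb E\|P_M\eta\|_{L^2}^2=\epsilon^2$, one has $\mathbb E\|P_M\eta\|_{L^p}\leq C_p\epsilon$. Theorem \ref{thm1} and \eqref{resid} below then bound the expected error of \eqref{SR2}, with $\tau=\epsilon$, by $C_p(N/M)^2M^{-1+1/p}\epsilon$ at separation $\kappa(p)/M$.
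\end{remark}

\begin{remark}
Theorem \ref{thm1} contains Li's theorem, for all $M\geq2$. By the Hahn--Banach theorem,
\begin{equation}\label{HB}
\|\mu\|-D(\mu)=\max\Big\{\Re\int\bar q\,d\mu\colon q=P_Mq,\ \|q\|_{L^\infty}\leq1\Big\}.
\end{equation}
Applying \eqref{main} to a measure of least norm with the data $P_M\mu_0$ shows that $D(\mu_0)=0$. Hence \eqref{approx} and \eqref{HB} give $D(\mu)\leq4\epsilon$, and \eqref{Li} follows from the case $p=1$. The defect term cannot be omitted. If $F$ is the Fej\'er kernel of degree $M-1$ and integral one, then $d\mu=d\mu_0+\epsilon e(2Mx)F(x)\,dx$ satisfies \eqref{approx} with $P_M\mu=P_M\mu_0$, yet its error for $K(x)=e(2Mx)F(x)/M$ has order $\epsilon$.
\end{remark}

\subsection{Related work}

The closest results are \eqref{Li} and its predecessor in \cite{CF13}. Other stability results fall into three groups.
\begin{enumerate}[(a)]
\item The papers \cite{F13,ADG15,TBR15,PKP23} bound the error near and far from the spikes by means of a dual certificate for $\mu_0$. The bounds of \cite{F13} for individual spikes have order $\epsilon$. Keeping track of the $L^2$ norm of the certificate, as in \cite{PKP23}, leads to the order $\epsilon\sqrt{J/M}$ in our normalization. For the kernels of Remark \ref{rem1}, Theorem \ref{thm2} replaces $\sqrt J$ by $J^{1/4}$ or by $1$.
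\item Duval and Peyr\'e \cite{DP15} describe the solution when the noise is small in terms of $\mu_0$. Q.~Li and Tang \cite{LT20} obtain bounds independent of $J$ for Gaussian noise at separation $2.5009/M$. They use a weighted data term and require every amplitude to be far above the noise level, so that the solution has exactly $J$ atoms. Our theorems need no such condition.
\item Diederichs \cite{D19} and Hockmann and Kunis \cite{HK21} prove Lipschitz estimates between two measures that are both separated. Solutions of \eqref{SR1} and \eqref{SR2} need not be separated.
\end{enumerate}
Noiseless recovery is known at separation $1.26/M$ for large $M$ \cite{F16}. We do not study separations below $2/M$.

Several of our tools have well-known origins. Proposition \ref{local} localizes the interpolation argument of \cite{CF13,Li17}. Testing the error against subgradients is in the spirit of \cite{BO04}. In Proposition \ref{partition}, the orthogonal Cauchy matrix is the transition matrix between two Clark bases \cite{C72}, the differential equation is a multiplicative integral of Potapov's type \cite{P55}, and the eigenvector argument is modeled on Montgomery and Vaughan's proof of Hilbert's inequality \cite{MV74}. Powers of functions with positive real part are a classical device in the study of conjugate functions \cite{Z}.

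\section{Proofs}

\subsection{Notation}

In the proofs of the upper bounds we dilate by $M$. Functions and measures are then $M$-periodic on $\R$, and norms and integrals are taken over one period. Let $\cT$ be the space of $M$-periodic trigonometric polynomials with frequencies in $[-1,1]$. Put $\nu=\mu-\mu_0$, and let $h\in\cT$ be such that $\nu-h\,dx$ annihilates $\cT$. Now $\varphi^\sharp(x)=\sup_{|t-x|<1}(|\varphi|+|\varphi'|+|\varphi''|)(t)$. Inequality \eqref{main} keeps its form, with $h$ in place of $P_M(\mu-\mu_0)$.

Let $p_0=4/3$ if $p\leq4/3$, and $p_0=\max(p,2)$ otherwise. Put $\kappa=\kappa(p)=\kappa(p_0)$. The constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $p$, unless we say otherwise. By repeatedly bisecting gaps longer than $200\kappa$, we enlarge the support of $\mu_0$ to a periodic set $S$ with gaps in $[\kappa,200\kappa]$. The added points are at mutual distance at least $100\kappa$.

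Write $d\mu=\zeta\,d|\mu|$ with $|\zeta|=1$, and let $q\in\cT$ attain the maximum in \eqref{HB}. With $\rho_S(x)=\min(1,\operatorname{dist}(x,S))$, define the positive measures
\[
d\sigma=\rho_S^2\,d|\mu|,\qquad d\lambda=(1-\Re\bar\zeta q)\,d|\mu|.
\]
The mass of $\lambda$ is $D(\mu)$.

Let $\cP_y(x)=y/(\pi(x^2+y^2))$, and write $z=x+iy$. Convolutions with $\cP_y$ are over $\R$. The value of $|\varphi|+|\varphi'|+|\varphi''|$ at $t$ is a lower bound for $\varphi^\sharp$ on $(t-1,t+1)$, so
\begin{equation}\label{sharp}
(\varphi^\sharp)^a\leq C_y\,\cP_y*(\varphi^\sharp)^a\qquad(a,y>0).
\end{equation}
If an analytic $F$ maps $\{y>0\}$ into an open half-plane whose boundary contains $0$, the Schwarz--Pick lemma gives
\begin{equation}\label{pick}
|F'(z)|\leq|F(z)|/y.
\end{equation}
In other words, $\log|F|$ is $1$-Lipschitz for the hyperbolic metric.

\subsection{Preliminary results}

We first reduce the problem to a weighted estimate for $\sigma$.

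\begin{proposition}\label{local}
For every periodic kernel $\varphi$,
\[
\Big|\int\varphi\,d\nu\Big|\lesssim\int(\cP_1*\varphi^\sharp)\,(d\sigma+|h|\,dx).
\]
\end{proposition}

\begin{proof}
The gaps of $S$ are at least $2$. Ingham's inequality \cite{I36}, on an interval of length $\frac23>\frac12$, gives $\int_{-1/3}^{1/3}|\sum_{s\in S}c_se(s\xi)|^2d\xi\gtrsim\sum|c_s|^2$. So these exponentials have a biorthogonal system that is bounded in $L^2$. Its Fourier transforms are functions $\ell_s$ with spectrum in $[-\frac13,\frac13]$, with $\ell_s(s)=1$ and $\ell_s=0$ on $S\setminus\{s\}$, and with $\ell_s,\ell_s',\ell_s''$ uniformly bounded. Fix an even Schwartz function $\chi$ with spectrum in $[-\frac13,\frac13]$ and $\chi(0)=1$. Let $f\in\cT$ be the $M$-periodization of
\[
\sum_{s\in S\cap[0,M)}\ell_s(x)^2\chi(x-s)\Big[\varphi(s)+\big(\varphi'(s)-2\ell_s'(s)\varphi(s)\big)(x-s)\Big].
\]
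Then $f=\varphi$ and $f'=\varphi'$ on $S$, and
\[
f^\sharp(x)\lesssim\sum_{s\in S}\frac{|\varphi(s)|+|\varphi'(s)|}{1+(x-s)^2}\lesssim\cP_1*\varphi^\sharp(x).
\]
Taylor's formula and \eqref{sharp} give $|\varphi-f|\lesssim\rho_S^2\,\cP_1*\varphi^\sharp$. It remains to note that $\int\varphi\,d\nu=\int fh\,dx+\int(\varphi-f)\,d\mu$.
\end{proof}

To estimate $\sigma$, we shall test $\nu$ against polynomials that vanish on $S$ and point in the direction of $q$ wherever $|q|=1$. They will have the form $(Vq)'-H$, where $V$ is real and vanishes on $S$, and $|H|\leq V'$. The function $H$ comes from the following decomposition of $V'$.

\begin{proposition}\label{partition}
There are $\Delta\in(0,\kappa)$ and $T\in(0,\pi)$, depending only on $p_0$, such that the following holds with $d=\Delta/(2p_0)$. Let $s_1<\dots<s_n$ have gaps at least $\Delta$, and put
\[
\tilde s_j=s_j+d,\qquad\Xi=\{s_j\}\cup\{\tilde s_j\},\qquad V(z)=-\prod_{j=1}^n\frac{z-s_j}{z-\tilde s_j}.
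\]
Then there is a meromorphic $a=(a_\xi)_{\xi\in\Xi}\colon\C\to\C^\Xi$, real on $\R$, such that
\begin{enumerate}[(i)]
\item $\sum_\xi|a_\xi(z)|^2\leq e^{2T|y|}\Im V(z)/y$, where the quotient means $V'(x)$ if $y=0$;
\item $a_{s_j}(s_j)^2=V'(s_j)$, and $a_\xi(s_j)=0$ for $\xi\neq s_j$;
\item $a_{s_j}$ is entire, the only pole of $a_{\tilde s_j}$ is $\tilde s_j$, and $V'-a_{\tilde s_j}^2$ is regular there.
\end{enumerate}
\end{proposition}

\begin{proof}
We carry out the construction for an arbitrary $\Delta$, and obtain $T=\pi\kappa'/\Delta$ with $\kappa'<\kappa$ depending only on $p_0$. Any $\Delta\in(\kappa',\kappa)$ then proves the proposition.

\emph{Step 1: an orthogonal matrix.} We have $V(z)=-1+\sum_k\beta_k/(\tilde s_k-z)$ and $V'(s_j)=1/\alpha_j$, where
\begin{equation}\label{ab}
\alpha_j=d\prod_{k\neq j}\Big(1-\frac d{s_j-s_k}\Big)>0,\qquad\beta_j=d\prod_{k\neq j}\Big(1+\frac d{s_j-s_k}\Big)>0.
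\end{equation}
The vector $u(z)=(\sqrt{\beta_k}/(\tilde s_k-z))_k$ satisfies $u(z)^{\mathsf T}u(w)=(V(z)-V(w))/(z-w)$. Hence $\|u(z)\|^2=\Im V(z)/y$, and the matrix
\[
O_{jk}=\frac{\sqrt{\alpha_j\beta_k}}{\tilde s_k-s_j}
\]
is orthogonal, since its rows are the vectors $\sqrt{\alpha_j}\,u(s_j)$.

Let $m$ be an even probability measure on $[-T_0,T_0]$, and let $\phi(x)=\int e^{ixt}dm(t)$. Define
\[
E_{jk}=O_{jk}\,\phi(\tilde s_k-s_j),\qquad B_{jk}=E_{jk}/(\tilde s_k-s_j).
\]
In Steps 3 and 4 we choose $m$ and a continuous function $\ell>0$ so that, in operator norm,
\begin{equation}\label{speed}
\|E\|<1,\qquad\|tE\pm iB/\ell(t)\|\leq1\quad(0\leq t\leq1).
\end{equation}

\emph{Step 2: \eqref{speed} implies (i)--(iii) with $T=T_0+\int_0^1\ell$.} We denote standard basis vectors by $\mathbf e$. In $\C^n\otimes L^2(m)$, the vectors $\sqrt{\alpha_j}\,u(s_j)\otimes e^{is_j\cdot}$ and $\mathbf e_k\otimes e^{i\tilde s_k\cdot}$ are indexed by $\Xi$. Their Gram matrix is $\Gamma_1$, where
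\[
\Gamma_t=\begin{pmatrix}I&tE\\tE^{\mathsf T}&I\end{pmatrix}>0.
\]
Let $a^1(z)\in\C^\Xi$ be the coefficients of the orthogonal projection of $u(z)\otimes e^{iz\cdot}$ onto their span. This function is meromorphic and real on $\R$. We have $a^1(s_j)=\alpha_j^{-1/2}\mathbf e_{s_j}$. The only poles are simple poles at the $\tilde s_k$, with residues $-\sqrt{\beta_k}\,\mathbf e_{\tilde s_k}$. Moreover,
\[
a^1(z)^*\Gamma_1a^1(z)\leq e^{2T_0|y|}\Im V(z)/y.
\]

We now deform $\Gamma_1$ to the identity. Put
\[
X=\operatorname{diag}(\xi)_{\xi\in\Xi},\qquad A=\begin{pmatrix}0&B\\-B^{\mathsf T}&0\end{pmatrix},
\]
so that $\partial_t\Gamma_t=AX-XA$. Starting from $t=1$, solve the linear equation
\[
\Gamma_t\,\partial_ta^t(z)=A(zI-X)\,a^t(z),\qquad0\leq t\leq1.
\]
Its fundamental matrix is entire in $z$, is real on $\R$, and fixes $\mathbf e_\xi$ when $z=\xi$. Thus the values at the $s_j$ and the residues at the $\tilde s_k$ do not change. Since $A^*=-A$,
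\[
\partial_t\big((a^t)^*\Gamma_ta^t\big)=(a^t)^*\big[AX-XA+A(zI-X)-(\bar zI-X)A\big]a^t=2y\,(a^t)^*(iA)a^t.
\]
Condition \eqref{speed} gives $\pm iA\leq\ell(t)\Gamma_t$. By Gronwall's inequality, $a=a^0$ satisfies (i), and (ii) is clear. Near $\tilde s_k$, the function $V'-a_{\tilde s_k}^2$ has at most a simple pole, and it is nonnegative on $\R$ by (i). It is therefore regular, which proves (iii).

In the remaining steps we use a consequence of the Cauchy--Schwarz inequality for entrywise products:
\begin{equation}\label{schur}
\|(U_{jk}U'_{jk})\|^2\leq\Big(\max_j\sum_k|U_{jk}|^2\Big)\Big(\max_k\sum_j|U'_{jk}|^2\Big).
\end{equation}

\emph{Step 3: the case $p_0=4/3$.} The product $T\Delta$ is invariant under dilation, so we may take $\Delta=4$ and $d=3/2$. Let $T_0=1$ and $\phi(x)=\sin x/x$. For fixed $k$, the numbers $x_j=|\tilde s_k-s_j|$ satisfy $x_j\geq|4(j-k)-\frac32|$. We have $|\phi(x)|\leq1/x$ for $x>0$, and $|\phi(x)|\leq1/4$ for $x\geq5/2$. Also,
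\[
\sum_{l\in\Z\setminus\{0,1\}}\big(4l-\tfrac32\big)^{-2}=\frac{\pi^2}{16\sin^2(3\pi/8)}-\frac49-\frac4{25}<0.119.
\]
Therefore
\[
\sum_j\phi(x_j)^2\leq\frac49+\frac1{16}+0.119<0.8^2,\qquad
\sum_j\frac{\phi(x_j)^2}{x_j^2}\leq\frac{16}{81}+\frac1{100}+\frac{0.119}{5.5^2}<0.46^2.
\]
By \eqref{schur} with $U=O$, we get $\|E\|\leq0.8$ and $\|tE\pm iB/\ell\|^2\leq0.8^2t^2+0.46^2/\ell^2$. So \eqref{speed} holds with $\ell(t)=0.46(1-0.8^2t^2)^{-1/2}$. This gives $T=1+0.575\arcsin0.8<1.54$, and $\kappa'=4T/\pi<2$.

\emph{Step 4: the case $p_0\geq2$.} Put $\gamma=\pi d/\Delta=\pi/(2p_0)\leq\pi/4$. Let $T_0=\pi/(2d)$ and $\phi(x)=\cos T_0x$, so that $E_{jk}=O_{jk}\sin T_0(s_j-s_k)$. By \eqref{ab},
\begin{equation}\label{diag}
O_{jj}=\prod_{k\neq j}\Big(1-\frac{d^2}{(s_j-s_k)^2}\Big)^{1/2}\geq\prod_{l\geq1}\Big(1-\frac{d^2}{l^2\Delta^2}\Big)=\frac{\sin\gamma}\gamma.
\end{equation}
Let $\Sigma=\sin^{-2}\gamma-\gamma^{-2}$. Then
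\[
\sum_{k\neq j}O_{jk}^2\leq\Sigma\sin^2\gamma,\qquad\sum_{j\neq k}(\tilde s_k-s_j)^{-2}\leq\sum_{l\neq0}(l\Delta+d)^{-2}=\frac{\pi^2}{\Delta^2}\Sigma.
\]
The diagonal of $B$ vanishes, so \eqref{schur} gives $\|B\|\leq(\pi/\Delta)\Sigma\sin\gamma$.

Next we locate the spectrum of $O$. Suppose that $O\psi=e^{i\omega}\psi$ with $\psi\neq0$. Put $f_k=\sqrt{\beta_k}\,\psi_k$ and $Q_{jk}=1/(\tilde s_k-s_j)$. Then $(Qf)_j=e^{i\omega}f_j/(dO_{jj})$. The symmetric part of $Q$ has entries $d/(d^2-(s_j-s_k)^2)$. By diagonal dominance,
\[
\cos\omega\sum_j\frac{|f_j|^2}{dO_{jj}}=\Re f^*Qf\geq\Big(\frac1d-\sum_{l\geq1}\frac{2d}{l^2\Delta^2-d^2}\Big)\|f\|^2=\frac{\gamma\cot\gamma}d\|f\|^2.
\]
Together with \eqref{diag}, this yields $\cos\omega\geq\cos\gamma$. Since $O$ is normal, $O'=O-(\cos\gamma)I$ has norm at most $\sin\gamma$. With $U=\operatorname{diag}(e^{iT_0s_j})$ we have $2iE=UO'U^*-U^*O'U$, and hence $\|E\|\leq\sin\gamma$.

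Thus \eqref{speed} holds with $\ell(t)=(\pi/\Delta)\Sigma\sin\gamma/(1-t\sin\gamma)$, and
\[
\kappa'=\frac{T\Delta}\pi=p_0+\Sigma\log\frac1{1-\sin\gamma}.
\]
The quantity $\Sigma$ increases with $\gamma$, so $\Sigma\leq2-16/\pi^2<0.38$. The logarithm is convex in $\gamma$, vanishes at $0$, and is less than $1.23$ at $\pi/4$. It is therefore at most $2.46/p_0$. We conclude that $\kappa'<p_0+1/p_0$.
\end{proof}

From now on $d$ and $T$ are fixed as in Proposition \ref{partition}, and
\[
\theta=d/\kappa<1/(2p_0)\leq3/8.
\]
Define
\[
V_\pm(z)=\mp\prod_{s\in S\cap[0,M)}\frac{\sin(\pi(z-s)/M)}{\sin(\pi(z-s\mp d)/M)},\qquad v_\pm(x)=|V_\pm(x+i)|.
\]
The function $V_+$ is the limit, locally uniformly away from its poles, of the products $V_n$ of Proposition \ref{partition} for the sets $S\cap[-nM,(n+1)M)$. Let $\omega_\pm(z)$ be the Poisson integral of the indicator of $S\pm[0,d]$. Adding the arguments of the factors, we find for $y>0$ that
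\begin{equation}\label{arg}
\arg V_+=\pi-\pi\omega_+,\qquad\arg V_-=\pi\omega_-.
\end{equation}
For $y\geq1$ we have
\begin{equation}\label{omega}
c\leq\omega_\pm\leq1-c,\qquad\omega_\pm\leq\theta+d/y.
\end{equation}
The first bound holds because the gaps lie in $[\kappa,200\kappa]$. For the second, compare $\cP_y(x-\cdot)$ on $s\pm[0,d]$ with its mean on $s\pm[0,\kappa]$, sum over $s$, and use $\|\cP_y'\|_{L^1(\R)}\leq1/y$.

\begin{proposition}\label{test}
Let $(V,v)$ be $(V_+,v_+)$ or $(V_-,v_-)$. There is $G\in\cT$, vanishing on $S$, such that $|G|\lesssim v$ on $\R$ and
\begin{gather}
\label{G1}|G(z)-V(z)q'(z)|\leq2e^{2\pi|y|}|V(z)|/|y|\qquad(y\neq0),\\
\label{G2}\Re\bar\zeta G(x)\geq v(x)\big[c\rho_S(x)^2-C(1-\Re\bar\zeta q(x))\big]\qquad(x\in\R,\ |\zeta|=1).
\end{gather}
\end{proposition}

\begin{proof}
The reflection $z\mapsto-z$ reduces the second case to the first. So let $V=V_+$ and $\tilde S=S+d$.

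\emph{Step 1: construction.} Let $\psi(z)=\big(\sin((\pi-T)z)/((\pi-T)z)\big)^2$. Apply Proposition \ref{partition} to $V_n$, and set
\[
H_n(z)=\sum_{\xi\in\Xi}q(\xi)\psi(z-\xi)a_\xi(z)^2,\qquad G_n=(V_nq)'-H_n.
\]
By (iii), $G_n=\big(V_n(q-q(\tilde s))\big)'+O(1)$ near each pole $\tilde s$, so $G_n$ is entire. By (ii), it vanishes at the zeros of $V_n$. From (i), \eqref{pick} and $|q(z)|\leq e^{2\pi|y|}$, we obtain \eqref{G1} for $G_n$ and $V_n$. Since $0\leq\psi(x)\leq1-c\min(1,x^2)$, this pair also satisfies
\begin{equation}\label{G3}
|G-(Vq)'|\leq V'\,(1-c\rho_S^2\rho_{\tilde S}^2)\quad\text{on }\R\setminus\tilde S.
\end{equation}
If $|y|\leq1$ and $|w-z|\leq1$, then \eqref{G1} and \eqref{pick} give $|G_n(w)|\lesssim|V_n(x+i)|\,|\Im w|^{-2}$. Averaging the subharmonic function $\log|G_n|$ over this disc, we get
\begin{equation}\label{strip}
|G_n(z)|\lesssim|V_n(x+i)|\qquad(|y|\leq1).
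\end{equation}

By Montel's theorem, a subsequence of $G_n$ converges to an entire function. The limit vanishes on $S$ and satisfies \eqref{G1}, \eqref{G3} and \eqref{strip} with $V$ in place of $V_n$. These conditions define a compact convex set of entire functions that is invariant under translation by $M$. A limit point of the averages of the translates is an $M$-periodic member $G$ of this set. It is $O(e^{2\pi|y|})$, so it belongs to $\cT$. By \eqref{strip} and Cauchy's estimate, $|G|+|G'|\lesssim v$ on $\R$.

\emph{Step 2: the size of $V$.} We claim that on $\R\setminus\tilde S$,
\begin{equation}\label{size}
|V|\asymp v\rho_S/\rho_{\tilde S},\qquad V'\asymp v/\rho_{\tilde S}^2.
\end{equation}
Separation gives $\prod_{s\in S}|x-s|/|x+i-s|\asymp\rho_S(x)$, and likewise for $\tilde S$. This proves the first relation. It also shows that the residue of $V$ at a pole $\tilde s$ has modulus $\beta\asymp v(\tilde s)$. The partial fractions of $V_n$ give, in the limit,
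\[
\max\Big(\Im V(x+i),\frac\beta{(x-\tilde s)^2}\Big)\leq V'(x)\leq\frac{2\Im V(x+i)}{\rho_{\tilde S}(x)^2}.
\]
Since $\Im V(x+i)\asymp v(x)$ by \eqref{arg} and \eqref{omega}, the second relation follows.

\emph{Step 3: proof of \eqref{G2}.} Fix $\zeta$, and put $f=1-\Re\bar\zeta q$ and $g=\Re\bar\zeta G$. Since $f\geq0$ and $|f''|\leq4\pi^2$, we have $|f'|\lesssim\sqrt f$. By \eqref{G3} and \eqref{size},
\begin{equation}\label{G4}
g\geq cv\rho_S^2-(Vf)'\quad\text{on }\R\setminus\tilde S.
\end{equation}
Let $r>0$ be a small constant. Suppose first that $\tilde s\leq x<\tilde s+r$ for a pole $\tilde s$, and that $f(x)\leq r^4$. We average \eqref{G4} over $[x+r^2,x+r]$, where $\rho_S\gtrsim1$. At the right endpoint, $Vf\leq0$. At the left endpoint, $f\lesssim r^4$ and $|V|\lesssim v(x)/r^2$. Using $|g'|\lesssim v$, we obtain $g(x)\geq(c-Cr)v(x)$. If instead $\tilde s-r<x<\tilde s$, the interval $[x-r,x-r^2]$ gives the same conclusion. Fix $r$ so that $Cr\leq c/2$. Then \eqref{G2} holds in these cases.

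If $f(x)>r^4$, then \eqref{G2} follows from $|g|\lesssim v$. Finally, if $\rho_{\tilde S}(x)\geq r$, then $|(Vf)'|\lesssim v(f+\rho_S\sqrt f)$ at $x$ by \eqref{size}. Now \eqref{G2} follows from \eqref{G4} and the arithmetic-geometric mean inequality.
\end{proof}

Multiplying $G$ by a weight would take it out of $\cT$. The next proposition avoids this difficulty by working in the upper half-plane, with weights that are moduli of analytic functions.

\begin{proposition}\label{weight}
For each $\vartheta>0$ there is $R_0=R_0(p,\vartheta)$ such that the following holds for $R\geq R_0$. Let $\Phi$ be analytic and $M$-periodic on $\{y>0\}$, with $\Re\Phi>0$, and suppose that
\begin{equation}\label{angle}
|\arg\Phi|+\pi\max(\omega_+,\omega_-)\leq\frac\pi2-\vartheta\quad\text{on the line }y=R.
\end{equation}
Put $W(x)=|\Phi(x+iR)|$. Then every periodic kernel $\varphi$ with $\varphi^\sharp\leq W$ satisfies
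\[
\Big|\int\varphi\,d\nu\Big|\leq C_{p,\vartheta,R}\int W\,(|h|\,dx+d\lambda).
\]
\end{proposition}

\begin{proof}
In this proof, constants may depend on $\vartheta$ but not on $R$. Write $\nu_1=\nu-h\,dx$, with Fourier series $\sum_{|\xi|>1}b_\xi e(\xi x)$, where $\xi\in M^{-1}\Z$. Put
\[
N_1(z)=\sum_{\xi>1}b_\xi e(\xi z),\qquad N_2(z)=\sum_{\xi>1}\overline{b_{-\xi}}\,e(\xi z).
\]
For $f\in\cT$, let $f^*(z)=\overline{f(\bar z)}$ and $Z_f=f^*N_1+fN_2$. Both terms of $Z_f$ have only positive frequencies, and
\begin{equation}\label{poisson}
\cP_y*(\bar f\nu_1)=f^*N_1+\overline{fN_2},\qquad\cP_y*\Re(\bar f\nu_1)=\Re Z_f.
\end{equation}
From now on $z=x+iR$ with $R\geq1$. Take $f(t)=e(\pm t)$ in the first identity, and apply Proposition \ref{local} to the periodization of $t\mapsto e(\mp t)\cP_R(x-t)$. Since $\cP_R^\sharp\lesssim\cP_R$ and $\cP_1*\cP_R\leq2\cP_R$, we obtain
\begin{equation}\label{N}
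e^{2\pi R}(|N_1|+|N_2|)\lesssim\cP_R*(\sigma+|h|).
\end{equation}

Let $G_\pm$ be given by Proposition \ref{test}. They vanish on the support of $\mu_0$, so \eqref{G2} gives the inequality of measures
\[
\Re(\overline{G_\pm}\,\nu_1)\geq v_\pm\,(c\sigma-C\lambda-C|h|).
\]
By \eqref{G1} at $z$ and $\bar z$, we have $|Z_{G_\pm}-V_\pm Z_{q'}|\leq2R^{-1}|V_\pm|e^{2\pi R}(|N_1|+|N_2|)$. Combining these facts with \eqref{poisson} and \eqref{N} yields
\begin{equation}\label{sector}
\Re\Big(\frac{V_\pm}{|V_\pm|}Z_{q'}\Big)\geq\frac{\cP_R*\big(v_\pm(c\sigma-C\lambda-C|h|)\big)}{|V_\pm|}-\frac CR\,\cP_R*(\sigma+|h|).
\end{equation}

By \eqref{arg}, \eqref{omega} and \eqref{angle}, the direction of $i\Phi$ lies between those of $V_-$ and $V_+$. It makes an angle of at least $\vartheta$ with each, and the sum of the two angles is at most $\pi-c$. Hence
\[
i\Phi=m_+\frac{V_+}{|V_+|}+m_-\frac{V_-}{|V_-|},\qquad\text{with positive }m_\pm(x)\asymp W(x).
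\]
As a function of $e(z/M)$, $\Phi$ has a removable singularity at the origin, because $\Re\Phi>0$. It follows that $\int\Phi Z_{q'}\,dx=0$.

We shall multiply \eqref{sector} by $m_\pm$, add, and integrate. To move $\cP_R$ onto the weights, let $F$ be one of $\Phi$, $-\Phi/V_+$ and $\Phi/V_-$. It is bounded on $\{y\geq R\}$. It takes values in the sector $|\arg F|\leq\pi/2-\vartheta$ on the boundary line, and so also above it. Therefore
\[
\cP_R*|F(\cdot+iR)|(x)\asymp\Re F(x+2iR)\asymp|F(x+2iR)|\asymp|F(x+iR)|,
\]
where the last step is \eqref{pick} applied to $\Phi$ and $V_\pm$. Writing $k_\pm(x)=v_\pm(x)/|V_\pm(x+iR)|$, we arrive at
\begin{equation}\label{absorb}
\sum_\pm\int Wk_\pm\,d\sigma\lesssim\sum_\pm\int Wk_\pm\,(|h|\,dx+d\lambda)+\frac1R\int W\,(d\sigma+|h|\,dx).
\end{equation}

By \eqref{pick}, $k_\pm\leq R$. By \eqref{omega}, $\omega_\pm<1/2$ for $y>8d$, so $V_\pm^2$ maps $\{y>8d\}$ into the upper or the lower half-plane. Applying \eqref{pick} to $V_\pm^2$ there, and to $V_\pm$ at bounded heights, gives $k_\pm\gtrsim R^{-1/2}$. For large $R$, the last integral against $\sigma$ in \eqref{absorb} can thus be absorbed into the left side, and
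\[
\int W\,d\sigma\lesssim R^{3/2}\int W\,(|h|\,dx+d\lambda).
\]
Finally, $\cP_1*\varphi^\sharp\leq R\,\cP_R*W\lesssim RW$, and Proposition \ref{local} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We may assume that $K\neq0$. Fix $x_0$, and let $\varphi=K(x_0-\cdot)$ and $g=\varphi^\sharp$. We must bound $\int\varphi\,d\nu$. If $p=1$, apply Proposition \ref{weight} to the constant $\Phi=\|g\|_{L^\infty}$.

Let $p>1$. For a bounded periodic $u\geq0$, let $w_u$ be the periodic analytic function on $\{y>0\}$ with $\Re w_u=\cP_y*u$ and $w_u(i\infty)\in\R$. The theorem of M.~Riesz \cite[Chapter VII]{Z} states that
\begin{equation}\label{riesz}
\|w_u(\cdot+iy)\|_{L^r}\leq C_r\|u\|_{L^r}\qquad(1<r<\infty,\ y>0).
\end{equation}
Since $2\theta<1/p$, we can choose $b$ with $1/p'<b<1-2\theta$. Put
\[
u=g^{1/b},\qquad\Phi=\big(w_u^{-b}+\|g\|_{L^\infty}^{-1}\big)^{-1}.
\]
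Then $|\arg\Phi|\leq\pi b/2$. By \eqref{omega}, condition \eqref{angle} holds for some $\vartheta$ and some $R\geq R_0$ that depend only on $p$. Moreover,
\[
W\asymp\min\big(|w_u(\cdot+iR)|^b,\|g\|_{L^\infty}\big).
\]
Thus $g\lesssim W\lesssim\|g\|_{L^\infty}$ by \eqref{sharp}, and $\|W\|_{L^{p'}}\lesssim\|g\|_{L^{p'}}$ by \eqref{riesz} with $r=bp'$. Proposition \ref{weight} and H\"older's inequality give
\[
\Big|\int\varphi\,d\nu\Big|\lesssim\|g\|_{L^{p'}}\|h\|_{L^p}+\|g\|_{L^\infty}D(\mu),
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm2}}

If $\mu$ solves \eqref{SR2}, comparison with $\mu+t\delta_x$ for small complex $t$ gives the standard bound
\begin{equation}\label{resid}
\|P_M(\mu-\mu_0-\eta)\|_{L^\infty(\T)}\leq\tau.
\end{equation}
So for either problem, $\|P_M(\mu-\mu_0)\|_{L^2(\T)}\leq2\epsilon$ and $D(\mu)=0$. Part (b) is now the case $p=2$ of Theorem \ref{thm1}.

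For (a), take $p=p_0=4/3$, and keep the notation $\varphi,g$. In the dilated variables we must show that
\begin{equation}\label{goal}
\Big|\int\varphi\,d\nu\Big|\lesssim\big(\|g\|_{L^2}+J^{1/4}\|g\|_{L^4}\big)\|h\|_{L^2}.
\end{equation}
Let $I$ be the $d$-neighborhood of the support of $\mu_0$, and let $\omega_0$ be the Poisson integral of $\mathbf 1_I$. The other points of $S$ are $100\kappa$ apart, so the proof of \eqref{omega} gives $\omega_\pm\leq\omega_0+1/200+d/y$. Choose $b$ with $1/4<b<\min(1/3,1-2\theta)$. With $m=J^{-1/4}\|g\|_{L^4}$ and a large absolute constant $A$, set
\[
u=(g/m)^{1/b}+(g/m)^{1/(2b)}+A\mathbf 1_I,\qquad w=w_u,\qquad\Phi=m\,w^b(1+1/w)^{-b}.
\]
Then
\[
|\arg\Phi|\leq\frac{\pi b}2+b\min\Big(\frac\pi2,\frac1{|w|}\Big)\leq\frac\pi3.
\]
Where $\omega_0\leq1/20$, the left side of \eqref{angle} is at most $\pi(1/3+1/20+1/200+d/R)$. Elsewhere $|w|\geq A/20$, and it is at most $\pi(b/2+\theta+d/R)+20/A$. Hence \eqref{angle} holds for suitable absolute constants $\vartheta$, $A$ and $R\geq R_0$.

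We have $W\asymp m\min(|w|^b,|w|^{2b})$ on the line $y=R$, so $g\lesssim W$ by \eqref{sharp}. By \eqref{riesz} with $r=4b>1$,
\[
\|W\|_{L^2}^2\lesssim m^2\int u^{4b}\lesssim m^{-2}\|g\|_{L^4}^4+\|g\|_{L^2}^2+m^2J=\|g\|_{L^2}^2+2J^{1/2}\|g\|_{L^4}^2.
\]
Since $\lambda=0$, Proposition \ref{weight} gives \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{thm3}}

We return to $\T=\R/\Z$, and constants may now depend on $\kappa$. Both parts use the following observation. Suppose that $d\mu=q\,d|\mu|$, where $q=P_Mq$ and $|q|\leq1$, and let
\begin{equation}\label{noise}
\eta=P_M(\mu-\mu_0)+\epsilon q.
\end{equation}
The data are then $P_M\mu+\epsilon q$. Every measure $\mu'$ satisfies $\|\mu'\|\geq\|\mu\|+\Re\int\bar q\,d(\mu'-\mu)$, and so
\[
\tfrac12\|P_M(\mu'-\mu)-\epsilon q\|_{L^2}^2+\epsilon\|\mu'\|\geq\tfrac12\|\epsilon q\|_{L^2}^2+\epsilon\|\mu\|.
\]
Thus $\mu$ solves \eqref{SR2}. If $q=1$, it also solves \eqref{SR1}.

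\medskip
(a) Let $\varphi(x)=K(-x)$, where $K\neq0$. Divide $\T$ into $M$ equal arcs, and sort them into $O(\kappa)$ classes so that distinct arcs of one class are $\kappa/M$ apart. By the pigeonhole principle, there are $l\in\{0,1,2\}$, $\zeta\in\{\pm1,\pm i\}$ and points $s_j$ at mutual distance at least $\kappa/M$ such that
\[
c_j=M^{-l}\Re\zeta\varphi^{(l)}(s_j)\geq0,\qquad\|c\|_2\gtrsim\sqrt M\,\|K^\sharp\|_{L^2}.
\]
Extend $\{s_j\}$ to a maximal set with this separation, putting $c_j=0$ at the new points. It has $J\asymp M$ elements. Define the distributions
\[
\nu_1(f)=\frac1{\sqrt M\|c\|_2}\sum_jc_jM^{-l}f^{(l)}(s_j),\qquad\nu_2(f)=\frac1J\sum_jf(s_j).
\]
Then $|\nu_1(\varphi)|\gtrsim\|K^\sharp\|_{L^2}$. The large sieve inequality $\sum_{|m|\leq M}|\sum_ja_je(ms_j)|^2\lesssim M\sum_j|a_j|^2$, see \cite{M78}, shows that $P_M\nu_1$ and $P_M\nu_2$ are bounded in $L^2$. For $\nu=t_1\nu_1-t_2\nu_2$ with $t_1,t_2\geq0$,
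\[
\|1+P_M\nu\|_{L^2}^2\leq1-2t_2+Ct_1+C(t_1+t_2)^2.
\]
Fix constants $t_2>0$ and then $t_0>0$ so small that this is less than $1$ for $0\leq t_1\leq t_0$. One of the choices $t_1=0$ and $t_1=t_0$ gives $|\nu(\varphi)|\gtrsim\|K^\sharp\|_{L^2}$.

Both properties persist if we replace first derivatives by forward differences, or second derivatives by central differences, with a small enough step. Then $\nu$ is a real measure that is nonnegative off $\{s_j\}$. Take $\mu_0=A\sum_j\delta_{s_j}$, with $A$ so large that $\mu=\mu_0+\epsilon\nu$ is positive. Using \eqref{noise} with $q=1$ proves (a).

\medskip
(b) Let $L=2\kappa$, let $J\geq4$ be even, and put $M=\kappa J$, $q(x)=\cos2\pi Mx$ and $x_n=n/(2M)$. With sums over $n$ modulo $2M$, define
\begin{align*}
\nu_1(f)&=\frac1{2M}\sum_n(-1)^nf(x_n),\\
\nu_2(f)&=\frac1{2M}\sum_{L\nmid n}(-1)^n\cot\Big(\frac{\pi n}L\Big)f(x_n)+\frac1{2\pi MJ}\sum_{L\mid n}(-1)^nf'(x_n).
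\end{align*}
For $f(z)=e(mz)$, these are the sums over a period of the residues of $\pi f(z)/\sin2\pi Mz$ and of $\pi f(z)\cot(\pi Jz)/\sin2\pi Mz$. They vanish if $|m|<M$, since these functions then decay as $|y|\to\infty$. Translation by $1/J$ shows that they also vanish unless $m\equiv M\pmod J$. For $m=\pm M$ they equal $1$ and $\pm i$, respectively.

The integrable function $F_0(x)=(1-e(x))^{-1/\kappa}=\sum_{k\geq0}b_ke(kx)$ takes values in the sector $|\arg|\leq\pi/L$. So does its Fej\'er mean
\[
F(x)=\sum_{k\geq0}c_ke(kx),\qquad c_k=b_k(1-2k/J)_+.
\]
The binomial coefficients $b_k$ are positive, decreasing and convex. Hence $(c_k)$ is convex, and is a nonnegative combination of the sequences $((n-k)_+)_k$. For $n\geq2$ and $0<t<\pi$,
\[
\sum_{k=1}^{n-1}(n-k)\sin kt=\frac{n\sin t-\sin nt}{4\sin^2(t/2)}>0.
\]
Since $c_1>0$, the odd function $\Im F$ is positive on $(0,\frac12)$.

Let $\nu(f)=\nu_1(f\Re F)-\nu_2(f\Im F)$. The values computed above show that
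\begin{equation}\label{edge}
\nu(f)=\int_\T f(x)\cdot2\Re\big(F(x)e(Mx)\big)\,dx
\end{equation}
for trigonometric polynomials $f$ of degree at most $M+J/2$. In particular, $P_M\nu=2q$.

We next approximate $\nu$ by a difference of measures of the required kind. The contribution of $x_n$ to $2M\nu(f)$ is $(-1)^n$ times
\[
\begin{cases}
\big(\Re F-\cot(\pi n/L)\Im F\big)f&\text{if }L\nmid n,\\[3pt]
\big(\Re F-\frac{\Im F'}{\pi J}\big)f-\frac{\Im F}{\pi J}f'&\text{if }L\mid n,
\end{cases}
\]
evaluated at $x_n$. In the first case the coefficient of $f$ is nonnegative, because $|\arg F|\leq\pi/L$. The second case concerns the points $j/J$. At $0$ and $\frac12$ the term with $f'$ is absent, and the coefficient of $f$ is again nonnegative. Indeed, at $0$ it equals $\sum_kc_k(1-2k/J)$, while $\Im F'(\frac12)\leq0$.

At each remaining point $s=j/J$, replace $f'(s)$ by $(f(s+t)-f(s))/t$ if $0<s<\frac12$, and by $(f(s)-f(s-t))/t$ if $\frac12<s<1$. For small $t>0$, the coefficient of $f(s)$ becomes positive. The points $s\pm t$ are at mutual distance at least $1/J=\kappa/M$, because $0$ and $\frac12$ were left out. Multiply the resulting measure by $\epsilon/10$ and write it as $\mu-\mu_0$, where $\mu$ is its restriction to $\{x_n\}$. Then $d\mu=q\,d|\mu|$, the measure $\mu_0$ is $\kappa$-separated, and $\mu-\mu_0\to\epsilon\nu/10$ as distributions when $t\to0$.

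In this limit, $P_M(\mu-\mu_0)$ tends to $0.2\epsilon q$. The noise \eqref{noise} tends to $1.2\epsilon q$, whose $L^2$ norm is less than $\epsilon$. So for small $t$, all the requirements on $\mu_0$, $\eta$ and $P_M(\mu-\mu_0)$ are met.

It remains to choose the kernel. We have $\Re F_0(x)\asymp|x|^{-1/\kappa}$ near $0$, so $\Re F_0\notin L^p$. Given $A>0$, there is therefore a real trigonometric polynomial $g$ with $\|g\|_{L^{p'}}=1$ and $\int g\Re F_0>A$. Put $K(-x)=g(x)q(x)$. As $J\to\infty$ with $g$ fixed, \eqref{edge} gives
\[
(K*\nu)(0)=\int g\Re F\longrightarrow\int g\Re F_0>A,\qquad\limsup\|K^\sharp\|_{L^{p'}}\leq1+2\pi+4\pi^2.
\]
Choosing $A$ large, then $J$ large, and then $t$ small proves (b). \qed

\end{document}
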